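# Sharp Rates of GD with Hard and Conjugate Pseudo-labels for Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear classifier that adapts to a new domain by running gradient descent (GD) on pseudo-labeled test samples. For a binary Gaussian model, Wang and Wibisono (2023) showed that population GD with conjugate labels converges exponentially fast under square loss. For noiseless data, they also showed that hard labels fail under square loss, and they proved a $\log t$ rate under logistic and exponential loss. We treat every signal-to-noise ratio $\rho\in(0,\infty)$. Under square loss, hard labels do converge, and their exponential rate is smaller than that of conjugate labels by a factor $\Theta(\rho^2+\rho^{-2})$. Under logistic and exponential loss, the population rate is exactly $t^{\rho^2/3}$. Our main result concerns the actual algorithm, which sees one sample per step. For these two losses, it needs $\Theta(d\,\epsilon^{-1-3/(2\rho^2)})$ samples to reach an $\epsilon$-optimal predictor in any sufficiently large dimension $d$. The lower bound holds for all step sizes, even adaptive ones. We also prove that conjugate labels improve the leading constant when the source model is confident, that a fixed step size almost surely fails in the long run, and that rescaling the iterates reduces the sample complexity to $O(d/\epsilon)$.

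## 1 Introduction

In test-time adaptation, a trained model meets a stream of unlabeled samples from a shifted distribution and must improve without the source data. The usual approach lets the model label each sample and then takes a gradient step on the resulting self-training loss (Algorithm 1). Hard labels, entropy minimization (Wang et al., 2021) and the conjugate labels of Goyal et al. (2022) all fit this template.

> **Algorithm 1: Test-time adaptation via pseudo-labeling**
>
> Start from the source model $w_1$. For $t=1,2,\dots$:
> 1. Receive a fresh unlabeled sample $x_t$.
> 2. Form a pseudo-label and the self-training loss $\ell^{\rm self}(w;x_t)$.
> 3. Set $w_{t+1}=w_t-\eta_t\nabla\ell^{\rm self}(w_t;x_t)$.

Wang and Wibisono (2023) proved a gap between conjugate and hard labels for this method in the model $x\sim\mathcal N(y\mu,\sigma^2I_d)$. They consider six combinations of label and loss. Five are analyzed only for $\sigma=0$, where any predictor better than chance already makes no errors. The sixth, conjugate labels with square loss, is analyzed with infinitely many samples per step. They leave the finite-sample dynamics open.

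We prove the following for every $\rho=\|\mu\|/\sigma\in(0,\infty)$ and every source model better than chance. Items 2–5 concern logistic and exponential loss, with either kind of label.

1. Under square loss, population GD with hard labels converges, and we find its exact rate. Conjugate labels are strictly faster, by a factor $\Theta(\rho^2+\rho^{-2})$ (Proposition 1).
2. Under population GD, the angle between $w_t$ and $\mu$ decays like $t^{-\rho^2/3}$ (Proposition 2).
3. With one sample per step and any fixed step size, the iterate almost surely comes arbitrarily close in direction to $-\mu$ infinitely often (Proposition 3).
4. **Main result.** For $d\ge d_0$ and $T\ge d$, the smallest expected excess $0$-$1$ loss of $w_T$ over all step-size rules is
$$\Theta\Big((d/T)^{\frac{2\rho^2}{2\rho^2+3}}\Big)$$
(Propositions 4 and 5). The upper bound comes from an asymptotic formula, which also shows that conjugate labels beat hard labels when $\|w_1\|$ is large (Corollary 1).
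5. If the iterate is rescaled to a fixed norm after each step, the excess loss becomes $O(d/T)$ (Proposition 6).

The best earlier sample bound that we know for gradient-based self-training with such losses is $\tilde O(d/\epsilon^2)$, due to Frei et al. (2022). It uses weight normalization and requires an initial error below a small constant. For Gaussian data, item 5 improves this to $O(d/\epsilon)$ and allows any initial error below $1/2$. Item 4 improves on it without normalization whenever $\rho^2>3/2$, and it identifies the exact cost of not normalizing.

## 2 Preliminaries

We use linear scores $v=w^\top x$ and labels $y\in\{-1,1\}$.

**Hard labels:** The unknown $y$ is replaced by $\operatorname{sign}(v)$.

**Conjugate labels (Goyal et al., 2022):** For a loss of the form $f_1(v)-yf_2(v)$, the unknown $y$ is replaced by $f_1'(v)/f_2'(v)$. This gives $v$ for square loss and $\tanh v$ for logistic and exponential loss.

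In every case $\ell^{\rm self}(w;x)=\psi(w^\top x)$ for an even function $\psi$. Following Wang and Wibisono (2023), we differentiate the whole of $\psi$. With the odd function $g=-\psi'$ and $g(0)=0$, the update is
$$w_{t+1}=w_t+\eta_t\,g(w_t^\top x_t)\,x_t. \tag{1}$$
Our rates involve the two constants
$$A=\int_{\mathbb R}v\,g(v)\,dv,\qquad B=\int_{\mathbb R}g(v)^2\,dv .$$

**Table 1.** Self-training losses and their constants.

| | $\psi(v)$ | $g(v)$ for $v>0$ | $A$ | $B$ |
|---|---|---|---|---|
| hard + square | $\frac12(\operatorname{sign}v-v)^2$ | $1-v$ | | |
| conj + square | $-\frac12v^2$ | $v$ | | |
| hard + exp | $e^{-\lvert v\rvert}$ | $e^{-v}$ | $2$ | $1$ |
| conj + exp | $\operatorname{sech}v$ | $\tanh v\operatorname{sech}v$ | $\pi$ | $2/3$ |
| hard + logistic | $\log\cosh v-\lvert v\rvert$ | $1-\tanh v$ | $\pi^2/12$ | $4\log2-2$ |
| conj + logistic | $\log\cosh v-v\tanh v$ | $v\operatorname{sech}^2v$ | $\pi^2/6$ | $(\pi^2-6)/9$ |

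The last row is entropy minimization, up to an additive constant. The last four rows have the following property, which is all that Section 5 uses. Appendix A verifies it and computes $A$ and $B$.

**Property ♠.** The function $g$ is odd, it is positive and bounded on $(0,\infty)$, and $e^{Lv}g(v)$ is non-increasing on $[1,\infty)$ for some $L>0$.

## 3 Theoretical framework: Gaussian model

The label $y$ is uniform and $x\sim\mathcal N(y\mu,\sigma^2I_d)$, with $\mu\ne0$, $\sigma>0$ and $d\ge2$. Replacing $(x,w,\eta)$ by $(x/\sigma,\sigma w,\sigma^2\eta)$ and rotating, we may assume $\sigma=1$ and $\mu=\rho e_1$. Since $g$ is odd, (1) is unchanged when $x_t$ is replaced by $y_tx_t$. We therefore take $x_t\sim\mathcal N(\rho e_1,I_d)$ in the analysis.

Let $\theta$ be the angle between $w$ and $\mu$, and write
$$R=\|w\|,\qquad c=\cos\theta,\qquad s=\sin\theta,\qquad p=2\rho^2 .$$
A subscript $t$ refers to $w_t$. Let $\phi$ be the standard normal density and $\Phi$ its upper tail. The $0$-$1$ loss of $w$ is $\Phi(\rho c)$, so its excess loss $\mathcal E(w)=\Phi(\rho c)-\Phi(\rho)$ satisfies
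$$\rho\phi(\rho)(1-c)\le\mathcal E(w)\le\rho\phi(0)(1-c). \tag{2}$$

> As in Wang and Wibisono (2023), $w$ is an **$\epsilon$-optimal predictor** if $c>0$ and $s^2\le\epsilon$.

We assume $0<c_1<1$. The positive constants $C$ and $\kappa$, and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, may change between occurrences. They depend only on $\rho$, $g$, $R_1$ and $c_1$ unless we say otherwise. In particular, they do not depend on $d$, $T$ or the step sizes.

**Related works of Gaussian model:** Kumar et al. (2020) study exact minimization of a self-training objective under gradual shifts. Chen et al. (2020) analyze projected GD from an accurate start. Frei et al. (2022) allow rotationally symmetric noise, which is more general than ours. Oymak and Gulcu (2020) analyze an averaging estimator, and Takahashi (2026) studies ridge-regularized retraining by the replica method. None of these works treats the unnormalized recursion (1).

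With conj + square, (1) is Oja's algorithm, whose finite-sample behavior is known (Jain et al., 2016). Estimators designed for mixtures attain $\tilde O(d/\epsilon)$ samples up to a sign (Li et al., 2017). Our question is what the losses used in test-time adaptation attain. Long-run failure of adaptation was observed by Press et al. (2023), and Hoang et al. (2024) analyze it in a model with artificially perturbed pseudo-labels. Proposition 3 needs no such perturbation.

Three ideas in our proofs have precedents. The growth $\|w_t\|\asymp t^{1/3}$, driven by samples near the decision boundary, is the mechanism behind the one-third laws for supervised softmax training of Liu et al. (2026) and Kühn et al. (2026). The latter also study online noise and annealing. Separating drift from sampling noise on the sphere is standard for online SGD (Ben Arous et al., 2021). Using a negative power of a distance as a test function is the classical way to prove transience (Lamperti, 1960).

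## 4 (The gap under noise) GD with hard labels under square loss

*Population GD* replaces the increment in (1) by its expectation and uses a constant step size $\eta$. For conj + square, Proposition 2 of Wang and Wibisono (2023) states that
$$\tan\theta_{t+1}=e^{-\gamma_{\rm conj}}\tan\theta_t,\qquad \gamma_{\rm conj}=\log\Big(1+\frac{\eta\rho^2}{1+\eta}\Big).$$
To describe hard labels, define, with $(-1)!!=1$,
$$P=\sum_{n\ge0}\frac{\rho^{2n}}{(2n-1)!!},\qquad \chi=1-\frac{1+\rho^2}{P},\qquad \gamma_{\rm hard}=-\log(1-\eta\chi).$$

**Proposition 1.** *Let $0<\eta\le1/(1+\rho^2)$. Population GD with hard + square satisfies $c_t>0$ for all $t$, and $\tan\theta_{t+1}/\tan\theta_t\to e^{-\gamma_{\rm hard}}$. Moreover, $0<\gamma_{\rm hard}<\gamma_{\rm conj}$ and*
$$\gamma_{\rm conj}/\gamma_{\rm hard}\asymp\rho^2+\rho^{-2},$$
*with absolute implied constants.*

*Proof.* The population loss is
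$$\mathcal L(w)=\tfrac12w^\top(I+\rho^2e_1e_1^\top)w-\mathbb E|w^\top x|+\tfrac12,$$
and
$$\mathbb E[\operatorname{sign}(w^\top x)x]=\rho(1-2\Phi(\rho c))e_1+2\phi(\rho c)\,w/R .$$
Put $a=Rc$, $b=Rs$, $\zeta=2\phi(\rho c)/R-1$ and $\vartheta(z)=1-2\Phi(z)-2z\phi(z)$. Note that $\vartheta(z)>0$ for $z>0$. The update is
$$a_{t+1}=\big(1+\eta(1+\rho^2)\zeta_t\big)a_t+\eta\rho\,\vartheta(\rho c_t),\qquad b_{t+1}=(1+\eta\zeta_t)b_t. \tag{3}$$
Both coordinates remain positive because $\zeta_t>-1$.

Since $-\mathbb E|w^\top x|$ is concave, $\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac\eta2\|\nabla\mathcal L(w_t)\|^2$. As $\mathcal L$ is coercive, the iterates are bounded and $\sum_t\|\nabla\mathcal L(w_t)\|^2<\infty$. The origin is not a limit point, because $-w^\top\nabla\mathcal L(w)/R\ge\sqrt{2/\pi}-(1+\rho^2)R$. Thus every limit point of $(a_t,b_t)$ is a nonzero fixed point of (3).

A fixed point with $b>0$ has $\zeta=0$, hence $c=0$, so it equals $(0,2\phi(0))$. A fixed point with $b=0$ has $a=2\phi(\rho)P/(1+\rho^2)$, by the series $1-2\Phi(\rho)=2\phi(\rho)\sum_{n\ge0}\rho^{2n+1}/(2n+1)!!$. The steps tend to zero, so $(a_t,b_t)$ converges to one of these two points.

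Suppose it converges to the first. Since $\|\nabla\mathcal L\|\ge|\zeta|b$, we have $\sum_t\zeta_t^2<\infty$. By (3), the increments of $\log a_t-(1+\rho^2)\log b_t$ are eventually at least $-C\zeta_t^2$. This quantity is then bounded below, which contradicts $a_t\to0$. So the limit is the second point, and
$$\frac{\tan\theta_{t+1}}{\tan\theta_t}=(1+\eta\zeta_t)\frac{a_t}{a_{t+1}}\to1-\eta\chi .$$

Comparing series term by term gives
$$\frac{\rho^4/3}{1+\rho^2+\rho^4/3}\le\chi\le\min\{1,\rho^2/3,\rho^4/3\}.$$
Hence $\eta\chi\le1/3$ and $\gamma_{\rm hard}\asymp\eta\min\{1,\rho^4\}$, while $\gamma_{\rm conj}\asymp\eta\rho^2$. Finally, $1-e^{-\gamma_{\rm conj}}=\eta\rho^2/(1+\eta+\eta\rho^2)\ge\eta\rho^2/2>\eta\chi$. ∎

The failure of hard labels at these step sizes is therefore specific to $\sigma=0$. The advantage of conjugate labels holds at every noise level, and it is unbounded both as $\sigma\to0$ and as $\sigma\to\infty$.

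## 5 Convergence results under logistic and exponential loss

From now on $g$ satisfies ♠. We first describe one step $w'=w+\eta g(v)x$, where $v=w^\top x$. A prime on a state variable denotes its value after the step. In one-step statements, expectations are conditional on $w$.

**Lemma 1.** *There are independent variables $v\sim\mathcal N(\rho Rc,R^2)$, $Y\sim\mathcal N(\rho s,1)$ and $Q\sim\chi^2_{d-2}$ such that, with*
$$W=Y^2+Q,\qquad \lambda=\frac{\eta g(v)/R}{1+\eta vg(v)/R^2},$$
*we have*
$$\frac{R'}{R}=\Big(1+\frac{\eta vg(v)}{R^2}\Big)\sqrt{1+\lambda^2W},\qquad c'=\frac{c+\lambda sY}{\sqrt{1+\lambda^2W}},\qquad s'^2=\frac{(s-\lambda cY)^2+\lambda^2Q}{1+\lambda^2W}.$$

*Proof.* Let $u=w/R$, and choose a unit vector $n\perp u$ with $e_1=cu+sn$. Write $x=(v/R)u+Yn+\tilde x$ with $\tilde x\perp u,n$, and put $Q=\|\tilde x\|^2$. Then
$$w'=\big(R+\eta vg(v)/R\big)\big(u+\lambda(Yn+\tilde x)\big),$$
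and $vg(v)\ge0$. The three formulas follow. ∎

The norm never decreases, so $R\ge R_0:=\min\{1,R_1\}$ throughout. The constants in Lemmas 2 and 3 depend on $w_1$ only through $R_0$. Define
$$h=\frac{\mathbb E[vg(v)]}{R^2},\qquad \alpha=\frac{\rho\,\mathbb Eg(v)}{Rc},\qquad \beta=\frac{\mathbb Eg(v)^2}{R^2},$$
where $\alpha$ is extended to $c=0$ by continuity.

**Lemma 2.** *Each of $h,\alpha,\beta$ is $\asymp R^{-3}$, we have $\alpha\le\rho^2h$, and*
$$(h,\alpha,\beta)=\frac{\phi(\rho c)}{R^3}\,(A,\rho^2A,B)+O(R^{-5}).$$

*Proof.* With $z=v/R$, the density of $v$ is $R^{-1}\phi(\rho c)e^{-z^2/2+\rho cz}$. Pairing $v$ with $-v$ gives
$$(h,\alpha,\beta)=\frac{2\phi(\rho c)}{R^3}\int_0^\infty e^{-z^2/2}\Big(vg\cosh(\rho cz),\ \rho^2vg\,\frac{\sinh(\rho cz)}{\rho cz},\ g^2\cosh(\rho cz)\Big)dv .$$
The first two claims follow from $1\le\sinh(r)/r\le\cosh r$, from $e^{-z^2/2}\cosh(\rho cz)\le e^{\rho^2/2}$, and from $z\le v/R_0$. Both $e^{-z^2/2}\cosh(\rho cz)$ and $e^{-z^2/2}\sinh(\rho cz)/(\rho cz)$ equal $1+O(z^2)$ uniformly in $z$. Since $g$ decays exponentially, the expansion follows. ∎

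The next lemma collects Taylor expansions of Lemma 1. It is proved in Appendix B.

**Lemma 3.** *Suppose $\eta d\le H$. Let $\Delta=c'-c$, and let $J_q=(R'/R)^q-1$ for $q>0$. With constants that may also depend on $H$ and $q$:*

1. *$|\Delta|\le C\eta|g(v)|R^{-1}(s|Y|+\eta W)$, and $0\le J_q\le C\eta|g(v)|(1+|v|)R^{-2}(1+W/d)^{q+1}$.*
2. *$\mathbb EJ_q=q\eta h+O(\eta^2dR^{-3})$.*
3. *$\mathbb E\Delta=\eta\alpha cs^2-\frac12\eta^2\beta c(d-1+\rho^2s^2)+O(\eta^2(s^2+\eta d)R^{-4})$, and $\mathbb E\Delta^2=\eta^2\beta s^2(1+\rho^2s^2)+O(\eta^3dR^{-4})$.*
4. *If $c\ge0$, $\eta\le\kappa$ and $0<K\le\eta^{-1/2}$, then $\mathbb Ee^{-K\Delta}\le1-K\eta R^{-3}(\kappa cs^2-C\eta d-C\sqrt\eta)$.*

### 5.1 (Polynomial-rate convergence) Population GD

**Proposition 2.** *For every $\eta>0$, population GD keeps $c_t>0$. Either $\theta_t=0$ after finitely many steps, or $t^{\rho^2/3}\tan\theta_t$ converges to a limit in $(0,\infty)$. The first case cannot occur if $\eta\le\kappa$.*

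*Proof.* In the notation of Lemma 1, $\mathbb E[g(v)x]=R(hu+\alpha cs\,n)$. A population step therefore multiplies the component along $\mu$ by $1+\eta h+\eta\alpha s^2$, and the orthogonal component by $1+\eta h-\eta\alpha c^2$. The first factor is always positive. The second is positive if $\eta\le\kappa$.

In the rest of this proof, constants may depend on $\eta$. We have
$$R'^2=R^2\big((1+\eta h)^2+\eta^2\alpha^2c^2s^2\big)\ge R^2+\kappa/R,$$
so $R_t\to\infty$. By Lemma 2, $R'^3-R^3=3\eta A\phi(\rho c)+O(R^{-2})$, and hence $R_t^3\asymp t$.

Suppose $\theta_t$ never vanishes. For large $t$, the increment of $\log(R_t^{\rho^2}\tan\theta_t)$ is
$$\eta(\rho^2h-\alpha)+O(R_t^{-6})=O(t^{-5/3}).$$
This is summable, so $R_t^{\rho^2}\tan\theta_t$ has a finite positive limit. In particular $c_t\to1$, which gives $R_t^3/t\to3\eta A\phi(\rho)$. ∎

The ratio $r_t$ of Wang and Wibisono (2023) is a constant multiple of $\cot\theta_t$. Their noiseless guarantee is $r_t=\Omega(\log t)$. With any positive noise level, the growth is $t^{\rho^2/3}$.

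### 5.2 (A negative example) GD with a fixed step size

The drift and the variance in Lemma 3 both have order $R^{-3}$. So a growing norm does not suppress the sampling noise, and Proposition 2 does not carry over to Algorithm 1.

**Proposition 3.** *Run Algorithm 1 with any fixed $\eta>0$. Almost surely, $\liminf_tc_t=-1$ and $\limsup_tc_t=1$. In particular, the $0$-$1$ loss has limit superior $1-\Phi(\rho)$.*

*Proof.* Constants may depend on $\eta$ and $d$ here. With conditional probability at least $\kappa/R_t$ we have $1\le|v|\le2$, and then $R^2$ grows by at least $2\eta g(2)$. The conditional Borel–Cantelli lemma gives $R_t\to\infty$ almost surely. Also $\mathbb E\log(R'/R)\le\mathbb EJ_1\le CR^{-3}$. Nonnegative adapted variables are almost surely summable on the event that their conditional means are summable. Hence
$$\sum_tR_t^{-3}=\infty\quad\text{almost surely}. \tag{4}$$

Fix $\delta\in(0,1/2)$. By Lemma 3(1), $\mathbb E|\Delta|^3=O(R^{-4})$. For fixed $K>0$, Lemmas 2 and 3 then give
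$$\mathbb Ee^{-K\Delta}-1=\frac{K\phi(\rho c)}{R^3}\Big[\frac{\eta^2B}{2}\Big(c(d-1+\rho^2s^2)+Ks^2(1+\rho^2s^2)\Big)-\eta\rho^2Acs^2\Big]+O_K(R^{-4}).$$
The bracket is at least $\frac12\eta^2B\,(c(d-1)+(K-C)s^2)$. For large $K$, this is bounded below by a positive constant on $c\ge-1+\delta$. Indeed, the first term suffices when $c\ge1/2$, and otherwise $s^2\ge\delta$. So there are $\bar R$ and $\kappa_\delta>0$ with
$$\mathbb Ee^{-Kc'}\ge e^{-Kc}+\kappa_\delta R^{-3}\qquad\text{whenever }R\ge\bar R\text{ and }c\ge-1+\delta .$$

Let $\tau$ be the first time $t\ge n$ with $c_t<-1+\delta$. On $\{R_n\ge\bar R\}$, optional stopping bounds the conditional mean of $\sum_{n\le t<\tau}R_t^{-3}$ by $e^K/\kappa_\delta$. By (4), $\tau$ is almost surely finite on this event. Since $n$ and $\delta$ are arbitrary, $\liminf_tc_t=-1$. The argument did not use $c_1>0$, so applying it to $-w_t$ gives the other claim. ∎

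### 5.3 (Finite-sample convergence) GD with a step size tuned to the horizon

The failure above is slow when $\eta$ is small. Over polynomial horizons we can compute the error.

**Proposition 4.** *Fix $\rho$, $g$, $R_1$, $c_1$ and $m_0>0$. Consider any sequence of triples $(\eta,d,T)$ with*
$$\eta d\to0,\qquad \eta T\to\infty,\qquad \eta T\le(\eta d)^{-m_0}. \tag{5}$$
*Algorithm 1 with constant step size $\eta$ satisfies*
$$\mathbb E\,\mathcal E(w_T)=(1+o(1))\frac{\rho\phi(\rho)}2\left[\Gamma\tan^2\theta_1\Big(\frac{R_1^3}{3A\phi(\rho)\eta T}\Big)^{2\rho^2/3}+\frac{B}{A}\cdot\frac{\eta(d-1)}{2\rho^2}\right]. \tag{6}$$
*Here $\Gamma\in[1,e^{C_0/R_1^2}]$ may vary along the sequence, and $C_0$ depends only on $\rho$, $g$ and $R_0$.*

*Consequently, for all $T\ge d\ge2$, the step size $\eta=d^{-1}(d/T)^{p/(p+3)}$ gives*
$$\mathbb E\,\mathcal E(w_T)\le C(d/T)^{\frac{2\rho^2}{2\rho^2+3}}. \tag{7}$$

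We need a lemma that localizes the trajectory. It is proved in Appendix C.

**Lemma 4.** *Assume (5), and let $\delta>0$ be small. There are a constant $t_\delta$ and stopping times $\tau>1$ such that, far enough along the sequence:*

1. *$\mathbb P(\tau\le T)=O(\eta^m)$ for every $m$, with a constant that may also depend on $m,m_0,\delta$.*
2. *If $t<\tau$, then $c_t\ge c_1/2$ and $R_t^3\asymp R_1^3+\eta t$, with constants depending only on $\rho,g,R_0$.*
3. *If $t<\tau$ and $\eta t\ge t_\delta$, then $c_t\ge1-2\delta$ and $R_t^3=(1+O(\delta))\,3A\phi(\rho)\eta t$.*

*Proof of Proposition 4.* Choose a nonnegative $C^2$ function $f$ on $[-1,1]$ that equals $c^{-2}-1=\tan^2\theta$ on $[c_1/2,1]$. We follow the quantity $N=R^pf(c)$, which the population dynamics nearly conserves.

**One step.** Let $c\ge c_1/2$ and $\eta d\le1$. Then $\mathbb Ef(c')=f(c)-2c^{-3}\mathbb E\Delta+O(\mathbb E\Delta^2)$. By Lemma 2, $\beta/c^2=B\phi(\rho)R^{-3}(1+O(f(c)+R^{-2}))$. Lemma 3(3) now gives
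$$\mathbb Ef(c')=(1-2\eta\alpha)f(c)+\frac{\eta^2(d-1)B\phi(\rho)}{R^3}+O\Big(\frac{\eta^2d}{R^3}\big(f(c)+\eta+R^{-2}\big)\Big). \tag{8}$$
Next,
$$R^{-p}\,\mathbb EN'=\mathbb Ef(c')+f(c)\,\mathbb EJ_p+O(\mathbb E[J_p|\Delta|]).$$
By Lemma 3(1), the last term is $O(\eta^2(s+\eta d)R^{-4})$. It is absorbed by the error in (8), because $s/R\le f(c)+R^{-2}$. With Lemma 3(2) we obtain
$$\mathbb EN'=\Big(1+\eta(ph-2\alpha)+O\Big(\frac{\eta^2d}{R^3}\Big)\Big)N+\eta^2(d-1)B\phi(\rho)R^{p-3}\big(1+O(\eta+R^{-2})\big). \tag{9}$$
By Lemma 2, $0\le ph-2\alpha\le CR^{-5}$.

**Summation.** Put $n_t=\mathbb E[N_t;\tau>t]$. By (9) and Lemma 4(2),
$$n_{t+1}=(1+\xi_t)n_t+\upsilon_t-\mathbb E[N_{t+1};\tau=t+1].$$
Here $\upsilon_t$ is the expectation on $\{\tau>t\}$ of the last term of (9), and the numbers $\xi_t$ satisfy
$$-\frac{C\eta^2d}{1+\eta t}\le\xi_t\le\frac{\frac23C_0\,\eta}{(R_1^3+\eta t)^{5/3}}+\frac{C\eta^2d}{1+\eta t}.$$
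By (5), $\sum_{t\le T}\eta^2d/(1+\eta t)\le\eta d\log(1+\eta T)\to0$. So all products $\prod_{t\le i<T}(1+\xi_i)$ lie between $1-o(1)$ and $e^{C_0/R_1^2}+o(1)$. After enlarging $t_\delta$, they equal $1+O(\delta)$ when $\eta t\ge t_\delta$.

By Cauchy–Schwarz and Lemma 3(1), the subtracted terms total at most $CT(1+\eta T)^{p/3}\,\mathbb P(\tau\le T)^{1/2}$, which is $o(\eta)$ by Lemma 4(1). The terms $\upsilon_t$ with $\eta t<t_\delta$ total $O_\delta(\eta d)$ in absolute value. For the others, Lemma 4(3) gives
$$\upsilon_t=(1+O(\delta))\,\eta^2(d-1)B\phi(\rho)\,(3A\phi(\rho)\eta t)^{p/3-1}.$$
Set $\bar R=(3A\phi(\rho)\eta T)^{1/3}$, which tends to infinity. Unrolling the recursion yields
$$n_T=N_1\prod_{t<T}(1+\xi_t)+(1+O(\delta))\frac{\eta(d-1)B}{pA}\bar R^p .$$
On $\{\tau>T\}$, Lemma 4(3) gives $\mathcal E(w_T)=(1+O(\delta))\frac12\rho\phi(\rho)N_T/\bar R^p$. The complementary event contributes $o(\eta)$. Letting $\delta\to0$ proves (6).

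**The tuned step size.** For the step size in (7), we have $\eta d=(\eta T)^{-p/3}=(d/T)^{p/(p+3)}$. If no constant $C$ worked, there would be a sequence along which $\mathbb E\mathcal E(w_T)/(d/T)^{p/(p+3)}\to\infty$. Since $\mathcal E\le1$, it would have $T/d\to\infty$. It would then satisfy (5) with $m_0=3/p$, contradicting (6). ∎

Wang and Wibisono (2023) observed in simulations that conjugate labels also outperform hard labels under logistic and exponential loss, and suggested an explanation based on tails. Formula (6) gives a proof for confident source models.

**Corollary 1.** *Consider logistic or exponential loss, and let $R_1$ exceed a constant depending only on $\rho$. Along every sequence satisfying (5),*
$$\limsup\ \frac{\mathbb E\,\mathcal E(w_T^{\rm conj})}{\mathbb E\,\mathcal E(w_T^{\rm hard})}<1 .$$

*Proof.* Conjugate labels multiply $A$ by $\pi/2$ for exponential loss and by $2$ for logistic loss. This reduces the first term of (6) by a constant factor once $e^{C_0/R_1^2}<(\pi/2)^{p/3}$. They also reduce $B/A$, from $1/2$ to $2/(3\pi)$ for exponential loss and from about $0.94$ to about $0.26$ for logistic loss. ∎

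Apart from $\Gamma$, formula (6) involves the loss, the step size and the horizon only through $A\eta T$ and $B\eta/A$. The number of samples needed to match both terms is therefore proportional to $B/A^2$. As $R_1\to\infty$, conjugate labels save a factor $3\pi^2/8\approx3.70$ for exponential loss and $72(2\log2-1)/(\pi^2-6)\approx7.19$ for logistic loss.

### 5.4 (A matching lower bound) GD with arbitrary step sizes

We now show that no step-size rule improves (7). Put
$$k=1+\frac3p=1+\frac{3}{2\rho^2},\qquad U=s^{-2}.$$
The following lemma provides a potential that increases slowly whatever the step size.

**Lemma 5.** *There is $d_0=d_0(\rho,g,R_0)$ with the following property. For $d\ge d_0$, $s>0$, $\eta\ge0$ and $R_*>0$, the function $V=U^k\big(1+(R_*/R)^{p+3}\big)$ satisfies*
$$\mathbb EV'\le V+\frac{CU^{k-1}}{dR_*^3}+\frac Cd ,$$
*where $C$ does not depend on $R_*$.*

*Proof.* We use the notation of Lemma 1, together with
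$$m=\frac\lambda s,\quad S=m^2Q,\quad \nu=\frac S{1+S},\quad F=\frac{Y^2}Q,\quad z=\frac{|v|}R,\quad j=\min\{1,|\lambda|\sqrt{dU}\}.$$
For large $d$, the negative moments of $\chi^2_{d-2}$ give
$$\mathbb E[F(1+F)^{2k+2}]\le C/d. \tag{10}$$

**Step 1: a pointwise bound.** Let $G_q=(U'/U)^k(1+\lambda^2W)^{-q}$. We treat two cases together: $q=(p+3)/2$ with any $U$, and $q=0$ with $U\ge2$. Put
$$Z=(1-mcY)^2+S,\qquad D=1-\frac Z{1+S}=\frac{2mcY-m^2c^2Y^2}{1+S}.$$
By Lemma 1, $U'/U=(1+\lambda^2W)/Z$. Hence
$$G_q=\Psi\,(1-D)^{-k}\Big(1+\frac{\lambda^2Y^2}{1+\lambda^2Q}\Big)^{k-q},\qquad \Psi=\frac{(1+s^2S)^{k-q}}{(1+S)^k}.$$
In the first case $\Psi\le(1+S)^{-\min\{k,q\}}\le1-\nu$. In the second case $\Psi\le(1+S/2)/(1+S)$. So $\Psi\le1-\nu/2$ in both.

Since $m^2Y^2/(1+S)=\nu F$, we have $D^2\le8\nu F(1+F)$. From $1\le2(1-mcY)^2+2m^2Y^2$ we get $(1-D)^{-1}\le2(1+F)$. Taylor's theorem then gives
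$$(1-D)^{-k}\le1+\frac{2kmcY}{1+S}+C\nu F(1+F)^{k+3}.$$
The last factor of $G_q$ is at most $(1+\nu F)^k\le1+k\nu F(1+F)^{k-1}$. Combining these bounds,
$$G_q\le1-\frac\nu2+\frac{2k\Psi\,mcY}{1+S}+C\nu F(1+F)^{2k+2}. \tag{11}$$

**Step 2: averaging given $|v|$.** Conditionally on $|v|$, the value $|\lambda|$ is fixed and $\operatorname{sign}(v)$ has mean $\tanh(\rho cz)$. The variables $S,\nu,\Psi$ are then functions of $Q$ alone. As $\mathbb EY=\rho s$, the linear term in (11) has conditional mean
$$2k\rho|\lambda|\,c\tanh(\rho cz)\ \mathbb E_Q\frac{\Psi}{1+S}\ \le\ pk\,z\ \mathbb E_Q\frac{|\lambda|}{1+S}.$$
For fixed $Y$, $\nu$ is non-decreasing in $Q$ and $F(1+F)^{2k+2}$ is non-increasing in $Q$. By Chebyshev's association inequality and (10), the last term of (11) has conditional mean at most $(C/d)\,\mathbb E_Q\nu$. Also $\mathbb E_Q\nu\ge\kappa j^2$, because $S\ge j^2Q/d$. For large $d$ we conclude that
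$$\mathbb E\big[G_q\,\big|\,|v|\big]\le1-\kappa j^2+pk\,z\ \mathbb E_Q\frac{|\lambda|}{1+S}. \tag{12}$$

Take $q=(p+3)/2=pk/2$ first, and put $r=pk|\lambda|z$. By Lemma 1, $R/R'=(1-|\lambda|z)(1+\lambda^2W)^{-1/2}$. So the conditional mean of $(U'/U)^k(R/R')^{p+3}$ is at most $e^{-r}(1+r-\kappa j^2)$. This is at most $1-\kappa j^2/e$ if $r\le1$, and at most $2/e$ otherwise. After decreasing $\kappa$,
$$\mathbb E\big[U'^kR'^{-(p+3)}\big]\le(1-\kappa\,\mathbb Ej^2)\,U^kR^{-(p+3)}. \tag{13}$$

Now take $q=0$. We have $|\lambda|/(1+S)\le\min\{|\lambda|,(UQ)^{-1/2}\}$, whose mean over $Q$ is at most $Cj/\sqrt{dU}$. Let $\omega=(R_*/R)^{p+3}$. Then (12) and (13) give, for $U\ge2$,
$$\mathbb EV'-V\le U^k\Big[\frac{C\,\mathbb E[jz]}{\sqrt{dU}}-\kappa(1+\omega)\,\mathbb Ej^2\Big]. \tag{14}$$

**Step 3: maximizing over the step size.** Let $\Lambda=\eta\sqrt{dU}/R$, so that
$$|\lambda|\sqrt{dU}=\frac{\Lambda|g(v)|}{1+\Lambda|g(v)|z/\sqrt{dU}} .$$

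*Case $\Lambda\le1$.* Both $|g(v)|$ and $|g(v)|z$ are bounded, so $j\asymp\Lambda|g(v)|$. By Lemma 2, the bracket in (14) is at most
$$\frac{C\Lambda}{R^2\sqrt{dU}}-\frac{\kappa(1+\omega)\Lambda^2}{R}\le\frac{C}{dUR^3(1+\omega)}\le\frac{C}{dUR_*^3}.$$
The first inequality maximizes a quadratic in $\Lambda$. The second uses $R^3(1+\omega)\ge R_*^3$.

*Case $\Lambda>1$.* Let $\iota(v)=\min\{1,\Lambda|g(v)|\}$, so that $\iota/(1+z)\le j\le\iota$. Let $\bar v=\sup(\{2\}\cup\{v\ge1:\Lambda g(v)\ge1\})$. By ♠, $\iota\ge\min\{1,g(2)\}$ on $[1,\bar v)$, and $\iota(v)\le e^{-L(v-\bar v)}$ for $v>\bar v$.

The density of $|v|$, multiplied by $z$, is at most $C/R$, and $\mathbb Ez\le C$. Hence $\mathbb E[jz]\le C\min\{1,\bar v/R\}$. On $[1,\min\{\bar v,1+R\})$, $z$ is bounded and the density is at least $\kappa/R$. Hence $\mathbb Ej^2\ge\kappa\min\{1,\bar v/R\}$. Thus $\mathbb E[jz]\le C\,\mathbb Ej^2$, and the bracket in (14) is nonpositive for large $d$.

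This proves the lemma for $U\ge2$.

**Step 4: the region $U<2$.** Cauchy–Schwarz in Lemma 1 gives $c'^2\le c^2+s^2Y^2/W$, that is, $U'\le U(1+F)$. By (10), $\mathbb EU'^k\le U^k+C/d$. The other part of $V$ does not increase in expectation, by (13). ∎

**Proposition 5.** *Let $d\ge d_0$. Run Algorithm 1 with arbitrary step sizes $\eta_t\ge0$, where $\eta_t$ may depend on $x_1,\dots,x_{t-1}$, on $T$, and on $\mu$. Then*
$$\mathbb E\big[s_T^{-2k}\big]\le C(1+T/d).$$
*Consequently,*
$$\mathbb P(w_T\text{ is }\epsilon\text{-optimal})\le C\Big(1+\frac Td\Big)\epsilon^{1+\frac3{2\rho^2}},\qquad \mathbb E\,\mathcal E(w_T)\ge\kappa\Big(1+\frac Td\Big)^{-\frac{2\rho^2}{2\rho^2+3}}.$$

*Proof.* Choose $R_*$ with $R_*^{p+3}=1+T/d$, so that $V_1\le CR_*^{p+3}$. By Lemma 5 and induction, $\bar V=\max_{t\le T}\mathbb EV_t$ is finite. Jensen's inequality gives $\mathbb EU_t^{k-1}\le\bar V^{1-1/k}$. Summing Lemma 5 over time, and using $pk=p+3$,
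$$\bar V\le CR_*^{pk}+CR_*^{p}\,\bar V^{1-1/k}.$$
Young's inequality yields $\bar V\le CR_*^{pk}$, which proves the first claim. The second claim is Markov's inequality. For the third, combine (2) with $1-c\ge s^2/2$ and $\mathbb Es_T^2\ge(\mathbb Es_T^{-2k})^{-1/k}$. ∎

Conversely, (2), (7) and Markov's inequality show that $Cd\,\epsilon^{-k}$ samples give an $\epsilon$-optimal predictor with probability at least $0.9$. For $d\ge d_0$ and small $\epsilon$, the sample complexity of Algorithm 1 is therefore
$$\Theta\big(d\,\epsilon^{-1-3/(2\rho^2)}\big).$$

### 5.5 ($d/T$-rate convergence) GD with rescaling

The exponent above comes from the growth of the norm. Reaching accuracy $\epsilon$ forces $R$ up to about $\epsilon^{-1/p}$, and the dynamics slows by a factor $R^3$. Holding the norm fixed, as Chen et al. (2020) and Frei et al. (2022) do, removes this cost.

**Proposition 6.** *Modify Algorithm 1 by rescaling $w_{t+1}$ to norm $R_1$ after each step. There is a constant $C_1$ such that, for all $T\ge d\ge2$, the step sizes $\eta_t=C_1/(t+\sqrt{dT})$ give $\mathbb E\,\mathcal E(w_T)\le Cd/T$.*

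*Proof.* Rescaling does not change $c'$, so all one-step estimates for $c'$ apply with $R=R_1$. By (8), there is $\kappa_1>0$ such that, for $c\ge c_1/2$ and $\eta d\le1$,
$$\mathbb Ef(c')\le(1-\kappa_1\eta)f(c)+C\eta^2d .$$
Take $C_1=3/\kappa_1$. We may assume that $T/d$ is large, since $\mathcal E\le1$. Then every $\eta_td\le C_1\sqrt{d/T}$ is small.

Let $\tau$ be the first time with $c_t<c_1/2$, and let $K=\eta_1^{-1/2}\ge\kappa T^{1/4}$. Lemma 3(4) gives $\mathbb Ee^{-Kc'}\le e^{-Kc}$ for $c\in[c_1/2,c_1]$, and $\mathbb Ee^{-Kc'}\le2e^{-Kc_1}$ for $c>c_1$. By induction, $\mathbb E[e^{-Kc_t};\tau\ge t]\le2te^{-Kc_1}$. Markov's inequality gives
$$\mathbb P(\tau\le T)\le2T^2e^{-Kc_1/2}\le C/T .$$

Put $n_t=\mathbb E[f(c_t);\tau>t]$ and $l_t=t+\sqrt{dT}$. Then $n_{t+1}\le(1-3/l_t)n_t+Cd/l_t^2$. Since $(l+1)^2(1-3/l)\le l^2$, we get $l_{t+1}^2n_{t+1}\le l_t^2n_t+Cd$. Hence $l_T^2n_T\le CdT$, and so $n_T\le Cd/T$. On $\{\tau>T\}$ we have $1-c_T\le f(c_T)$, and (2) completes the proof. ∎

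## 6 Limitations and outlooks

Under logistic and exponential loss, the signal-to-noise ratio fixes the exponent of Algorithm 1, and the choice of pseudo-label affects the leading constant. Several restrictions remain.

First, the constants in Section 5 depend on $\rho$. Formula (6) contains $1/\phi(\rho)$, so the polynomial regime starts late when the noise is very small. A bound that interpolates uniformly between $t^{\rho^2/3}$ and the noiseless $\log t$ rate is open.

Second, Proposition 5 concerns the last iterate, one sample per step, and $d\ge d_0$. It does not cover averaging or momentum.

Third, Proposition 1 is a population result for $\eta\le1/(1+\rho^2)$, and Corollary 1 requires a source model of large norm.

Finally, the model is binary, balanced and isotropic. Lemma 1 relies on this symmetry, so general covariances and multiple classes will need further ideas.

## Appendix A: Property ♠ and the constants in Table 1

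The four functions $g$ are positive and bounded on $(0,\infty)$. In the order of the table, their logarithmic derivatives are
$$-1,\qquad \frac1{\sinh v\cosh v}-\tanh v,\qquad -1-\tanh v,\qquad \frac1v-2\tanh v .$$
Each is non-increasing and is below $-1/5$ at $v=1$. So ♠ holds with $L=1/5$.

For the constants we use the standard integrals over $\mathbb R$: $\int\operatorname{sech}v=\pi$, $\int\operatorname{sech}^2v=2$ and $\int v^2\operatorname{sech}^2v=\pi^2/6$.

- **hard + exp.** $A=2\int_0^\infty ve^{-v}=2$ and $B=2\int_0^\infty e^{-2v}=1$.
- **conj + exp.** Integration by parts gives $A=\int\operatorname{sech}v=\pi$. Also $B=\int\tanh^2v\operatorname{sech}^2v=2/3$.
- **hard + logistic.** Integration by parts gives $A=\int_0^\infty v^2\operatorname{sech}^2v=\pi^2/12$. The identity $(1-\tanh v)^2=2(1-\tanh v)-\operatorname{sech}^2v$ gives $B=2(2\log2-1)$.
- **conj + logistic.** $A=\pi^2/6$. Integrating $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ against $v^2$ gives $4=2\pi^2/3-6B$.

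## Appendix B: Proof of Lemma 3

The density of $v$ is at most $1/R$, and $g$ decays exponentially. So for fixed $m\ge1$ and $n\ge0$,
$$\mathbb E\big[|g(v)|^m(1+|v|)^n\big]\le C/R,\qquad \mathbb E|\lambda|^m\le C\eta^mR^{-m-1}.$$
The variables $Y$ and $W/d$ are independent of $v$, and their moments are bounded uniformly in $d$.

**Parts 1 and 2.** Lemma 1 gives $|\Delta|\le|\lambda|s|Y|+\lambda^2W/2$. Together with $|\lambda|\le\eta|g(v)|/R\le C\eta$, this proves the bound on $\Delta$.

Next, $(R'/R)^2=1+\zeta$, where
$$0\le\zeta=\frac{2\eta vg(v)}{R^2}+\frac{\eta^2g(v)^2}{R^2}\Big(\frac{v^2}{R^2}+W\Big)\le\frac{C\eta|g(v)|(1+|v|)}{R^2}\Big(1+\frac Wd\Big)\le C\Big(1+\frac Wd\Big).$$
The bound on $J_q$ follows from $J_q\le C\zeta(1+\zeta)^{q/2}$. Part 2 follows from $J_q=\frac q2\zeta+O(\zeta^2(1+\zeta)^{q/2})$ and $\mathbb E\zeta=2\eta h+O(\eta^2dR^{-3})$.

**Part 3.** For all $r\ge0$ we have $(1+r)^{-1/2}=1-r/2+O(r^2)$ and $0\le1-(1+r)^{-1/2}\le\min\{r/2,\sqrt r\}$. Taking $r=\lambda^2W$ gives the two expansions
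$$\Delta=\lambda sY-\tfrac12c\lambda^2W+O(|\lambda|^3|Y|W+\lambda^4W^2),\qquad \Delta=\lambda sY+O(\lambda^2W).$$
The second implies $\Delta^2=\lambda^2s^2Y^2+O(|\lambda|^3|Y|W+\lambda^4W^2)$. The common remainder has mean $O(\eta^3dR^{-4})$.

The function $\lambda(v)$ equals $\eta g(v)/R$ times an even factor $1+O(\eta R^{-2})$. When we pair $v$ with $-v$, the integrand of $\mathbb Eg(v)$ has constant sign. Hence
$$\mathbb E\lambda=\frac{\eta\alpha c}{\rho}\big(1+O(\eta R^{-2})\big),\qquad \mathbb E\lambda^2=\eta^2\beta\big(1+O(\eta R^{-2})\big).$$
It remains to substitute $\mathbb EY=\rho s$, $\mathbb EY^2=1+\rho^2s^2$ and $\mathbb EW=d-1+\rho^2s^2$.

**Part 4.** By part 1, $K|\Delta|\le C\sqrt\eta\,(|Y|+W/d)$. The variable $|Y|+W/d$ has an exponential moment that is bounded uniformly in $d$. So $\mathbb E[\Delta^2e^{K|\Delta|}]\le C\eta^2R^{-3}$ for $\eta\le\kappa$. By part 3 and Lemma 2, $\mathbb E\Delta\ge\eta R^{-3}(\kappa cs^2-C\eta d)$. The claim follows from $e^{-K\Delta}\le1-K\Delta+K^2\Delta^2e^{K|\Delta|}$ and $K\eta\le\sqrt\eta$. ∎

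## Appendix C: Proof of Lemma 4

Let $\mathbb E_t$ denote expectation given $w_1,\dots,w_t$, and let $X_t=R_{t+1}^3-R_t^3$. By Lemmas 2 and 3, when $\eta d$ is small,
$$\mathbb E_tX_t\asymp\eta,\qquad \mathbb E_tX_t=3A\phi(\rho)\eta\,\big(1+O(s_t^2+R_t^{-2}+\eta d)\big),\qquad (\mathbb E_tX_t^m)^{1/m}\le C_m\eta R_t. \tag{15}$$
Put $M_t=\sum_{i<t}(X_i-\mathbb E_iX_i)$, and take $\delta\le1-c_1$. For a constant $t^*\ge1$ chosen below, let $\tau$ be the first time at which one of the following holds:

- (a) $c_t<c_1/2$;
- (b) $|M_t|>\delta(1+\eta t)$;
- (c) $\eta t\ge t^*$ and $c_t<1-2\delta$.

**Parts 2 and 3.** We have $R_t^3=R_1^3+\sum_{i<t}\mathbb E_iX_i+M_t$. For $t<\tau$ and small $\delta$, the first estimate in (15) gives part 2. Once $\eta i$ exceeds a constant depending on $\delta$ and $t^*$, the relative error in the second estimate is $O(\delta)$ for $i<\tau$. The earlier indices contribute a bounded amount to the sum. This gives part 3 for a sufficiently large $t_\delta\ge t^*$.

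**Part 1, exit through (b).** For $m\ge2$, Burkholder's and Minkowski's inequalities bound the squared $L^m$ norm of a martingale by $C_m$ times the sum of the squared $L^m$ norms of its increments. With (15) and part 2,
$$\|M_{t\wedge\tau}\|_m^2\le C_m\,t\eta^2(1+\eta t)^{2/3}\le C_m\,\eta(1+\eta t)^{5/3}.$$
By Markov's inequality, the probability that $\tau=t$ and (b) holds is at most $C_{m,\delta}\,\eta^{m/2}$.

**Part 1, exit through (a) or (c).** Let $K=\eta^{-1/2}$ and $\pi_t=\mathbb E[e^{-Kc_t};\tau\ge t]$. Apply Lemma 3(4) on $\{\tau>t\}$, separately for $c_t\in[c_1/2,1-\delta]$ and for $c_t>1-\delta$. For small $\eta d$, this gives
$$\pi_{t+1}\le\Big(1-\frac{\kappa_\delta K\eta}{1+\eta t}\Big)\pi_t+2e^{-K(1-\delta)},$$
where $\kappa_\delta>0$ does not depend on $t^*$. Therefore
$$\pi_t\le\exp\Big(-Kc_1-\kappa_\delta K\log\frac{1+\eta t}{1+\eta}\Big)+2te^{-K(1-\delta)}.$$
Choose $t^*$ with $\kappa_\delta\log((1+t^*)/2)\ge1$. Then $\pi_t\le3te^{-Kc_1}$ for all $t$, and $\pi_t\le3te^{-K(1-\delta)}$ when $\eta t\ge t^*$. By Markov's inequality, the probability that $\tau=t$ and (a) or (c) holds is at most $3t(e^{-Kc_1/2}+e^{-K\delta})$.

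By (5), $T\le\eta^{-m_0-1}$. Summing both exit bounds over $t\le T$, and taking $m$ as large as needed, proves part 1. ∎
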